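# Scalability limits of $H_2$ suboptimal containment control by observer-based protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how small the $H_2$ cost of the observer-based containment protocol of Gao, Jiao, Li and Hirche can be made when its two gains are tuned jointly. We consider $M$ identical followers on an undirected graph of bounded degree, under the usual regularity assumptions of $H_2$ control. For single-input agents of order $n$, we give a necessary and sufficient condition for the optimal cost per follower to stay bounded over all such graphs. It is a sign test on $2n$ numbers computed from the agent's transfer function. If the cost is not bounded, it is at least of order $\lambda_1^{-5/12}$, where $\lambda_1$ is the smallest eigenvalue of the grounded Laplacian, and this exponent is sharp. For chains of $n\ge3$ integrators the exact exponent is $(2n-1)/(4n)$. For exponentially unstable agents that fail the test, the cost lies between $\lambda_1^{-1/2}$ and $\lambda_1^{-1}$ in order, and the latter rate is generic.

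**Index Terms.** Containment control, distributed control, fundamental limitations, $H_2$ optimal control, multi-agent systems.

## I. Introduction

In containment control, followers use relative measurements to enter the convex hull of several leaders. Gao, Jiao, Li and Hirche [1] attached an $H_2$ cost to this task. For identical agents they use an observer-based protocol with gains $F$ and $G$, adapted from [2], and they compute the gains from two Riccati inequalities, following [3]. Their condition is only sufficient. Whenever the disturbance affects the controlled output in open loop, the bound it certifies per follower is at least of order $\lambda_1^{-2}$ (Remark 2 below). Since $\lambda_1\to0$ in growing networks with few leader links, it matters whether this growth comes from the design method or from the protocol itself.

Several limitations of large networks are known. Coherence bounds for first- and second-order agents on lattices are given in [4], [5]. Mousavi and Motee [6] express the $H_2$ cost of general linear agents as a sum over Laplacian eigenvalues and derive scaling laws from it. They also use gains with unbounded stability regions, as in [7]. Closest to our lower bounds are [8], [9], where relative state feedback with fixed gains is shown to lose stability for chains of three or more integrators as the network grows.

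These works do not determine the cost that remains after both gains of an output feedback protocol have been optimized for the given graph. To our knowledge, neither a criterion for that cost to be bounded nor its rate of growth was known.

### A. Contribution and Structure

All results concern the homogeneous protocol of [1], under Assumptions 1 and 2 below.

1. We characterize the single-input agents whose optimal cost per follower is bounded. They include many exponentially unstable agents and the homogeneous example of [1]. For these, the certified order $\lambda_1^{-2}$ improves to a constant.
2. For all other single-input agents, we prove lower bounds that hold for every choice of $F$ and $G$ and on every admissible graph.
3. We construct gains that match these bounds for nilpotent agents, for generic unstable agents and for the undamped inverted pendulum.

The sign test decides whether a strictly proper controller of order $n-1$ can stabilize the agent. Obstructing low-order stabilization by a linear constraint on the closed-loop polynomial is an old idea; see [10], [11]. What is new here is its link to network size and the quantitative bounds.

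Section II collects preliminaries. Section III formulates the problem and designs scalable protocols. Section IV treats the remaining agents. Section V gives examples, and Section VI concludes.

## II. Preliminaries

### A. Notation and Graph Theory

The coefficient of $s^j$ in a polynomial $\xi$ is $\xi_j$, which is zero for $j>\deg\xi$. We write $\|T\|_2^2=\frac1{2\pi}\int\|T(\mathrm i\theta)\|_F^2\,d\theta$. The relation $\alpha\lesssim\beta$ means $\alpha\le c\beta$, where $c$ depends only on the agent and on the degree bound $\Delta$ below. If both directions hold, we write $\alpha\asymp\beta$.

**Assumption 1.** There are $M$ followers and at least one leader. The follower graph is simple, undirected and connected. Leaders receive no information, and each informs some follower. Every follower has at most $\Delta$ neighbors, where $\Delta\ge2$ is fixed.

The Laplacian then has the form $L=\begin{bmatrix}L_1&L_2\\0&0\end{bmatrix}$, and $L_1$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_M\le2\Delta$. Since $\operatorname{tr}L_1\ge M$, at least $M/(4\Delta)$ of them are at least $1/2$. On a path with one leader at its end, $\lambda_1\asymp M^{-2}$.

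### B. Observer-Based Control of a Single Linear System

Consider the agent
$$\dot x=Ax+Bu+Ed,\qquad y=C_1x+D_1d,\qquad z=C_2x+D_2u, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^r$. Put $p(s)=\det(sI-A)$.

**Assumption 2.** $(A,B)$ is stabilizable, $(C_1,A)$ is detectable, and
$$D_1E^\top=0,\quad D_2^\top C_2=0,\quad D_1D_1^\top=I,\quad D_2^\top D_2=I.$$
Moreover, $C_1$ has full row rank, and no imaginary eigenvalue of $A$ is uncontrollable from $E$ or unobservable from $C_2$.

Only the last sentence is additional to [1]. Apply the controller
$$\dot{\hat x}=A\hat x+Bu+G(C_1\hat x-y),\qquad u=K\hat x. \tag{2}$$
If $A+BK$ and $A+GC_1$ are Hurwitz, let $h(K,G)$ be the squared $H_2$ norm from $d$ to $z$. With $e=x-\hat x$ and $\nu=C_1e+D_1d$,
$$\dot e=(A+GC_1)e+(E+GD_1)d,\quad \hat x=-(sI-A-BK)^{-1}G\nu,\quad z=C_2e+(C_2+D_2K)\hat x. \tag{3}$$

Under Assumption 2 an optimal stabilizing controller exists [12, Ch. 14]. If $A$ is not Hurwitz, this controller is nonzero and passes measurement noise to $u=D_2^\top z$. Hence $h(K,G)\gtrsim1$ in that case.

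For $m=1$, call a row vector $f$ *admissible* if $fB=1$ and $q_f=f\operatorname{adj}(sI-A)B$ is Hurwitz. If $B\ne0$, the admissible rows form a nonempty open subset of the hyperplane $fB=1$, as the controllability decomposition shows.

**Lemma 1.** Fix an admissible $f$. There is $g_0\ge1$ such that $A-gBf$ is Hurwitz for $g\ge g_0$. Uniformly in $g\ge g_0$ and $\operatorname{Re}s\ge0$, the matrix $R_g=(sI-A+gBf)^{-1}$ satisfies
$$\|R_g\|\lesssim\frac1{1+|s|},\qquad |gfR_gv|\lesssim\frac g{g+|s|}\Big(|fv|+\frac{|v|}{1+|s|}\Big)\quad(v\in\mathbb R^n).$$
Consequently, for fixed $G$ with $A+GC_1$ Hurwitz,
$$h(-gf,G)\lesssim1+g\|fG\|^2. \tag{4}$$

*Proof.* The characteristic polynomial of $A-gBf$ is $p+gq_f$, and $p/q_f-s$ is bounded for $\operatorname{Re}s\ge0$. So $|p+gq_f|\gtrsim(g+|s|)(1+|s|)^{n-1}$ there when $g$ is large.

The adjugate of $sI-A+gBf$ is affine in $g$, and its coefficient of $g$ has degree at most $n-2$ in $s$. This gives the first bound. The second follows from $fR_g=f\operatorname{adj}(sI-A)/(p+gq_f)$. Inserting both in (3) gives (4). ∎

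For the rest of this subsection let $m=r=1$, and let $(A,B,C_1)$ be minimal with transfer function $b/p$. The controller (2) is $u=-(\varphi/\psi)y$, where $\psi$ is monic of degree $n$, $\deg\varphi<n$, and $\varphi_{n-1}=KG$. The closed-loop polynomial is
$$\chi=p\psi+b\varphi=a\,o,\qquad a=\det(sI-A-BK),\quad o=\det(sI-A-GC_1). \tag{5}$$

For a polynomial $\xi$, let $\ell(\xi)$ be the coefficient of $s^{n-1}$ in the remainder of $b^{-1}\xi$ modulo $p$. Thus $\ell$ is linear, it vanishes on multiples of $p$, and $\ell(b\xi)=\xi_{n-1}$ if $\deg\xi<n$. In particular, $\ell(\chi)=\varphi_{n-1}=KG$. Put $\mu_k=\ell(s^k)$.

**Definition 1.** The agent is *one-signed* if $m=r=1$, the triple $(A,B,C_1)$ is minimal, and $\mu_0,\dots,\mu_{2n-1}$ are all nonnegative or all nonpositive.

Changing the sign of $y$ if necessary, we take them to be nonnegative.

**Lemma 2.** (a) If $\mu_j=\dots=\mu_{j+n-1}=0$, then $p$ divides $s^j$.

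(b) If the agent is one-signed and $p\ne s^n$, then $p$ has a root with positive real part.

*Proof.* (a) Let $\xi$ be the remainder of $b^{-1}s^j$. If $\xi\neq0$, then $\mu_{j+n-1-\deg\xi}$ is the leading coefficient of $\xi$, a contradiction.

(b) Otherwise $p$ has nonnegative coefficients. Then $0=\ell(s^jp)\ge\mu_{n+j}$ for $0\le j<n$, and (a) gives $p=s^n$. ∎

**Lemma 3.** Let $\Phi=\|(1+s)^n\varphi/\chi\|_2^2+\|(1+s)^{n-1}\psi/\chi\|_2^2$. Then $1+h(K,G)\asymp1+\Phi$, uniformly over stabilizing pairs $(K,G)$.

*Proof.* Put $N_2=C_2\operatorname{adj}(sI-A)B+pD_2$ and $N_1=C_1\operatorname{adj}(sI-A)E+pD_1$. The closed loop is
$$T=C_2(sI-A)^{-1}E-N_2N_1\varphi/(p\chi).$$
On the imaginary axis, $|N_2|^2=|C_2\operatorname{adj}(sI-A)B|^2+|p|^2$. At an imaginary root of $p$, the vector $\operatorname{adj}(sI-A)B$ is nonzero because $b\neq0$ there, so it is an eigenvector of $A$. By Assumption 2, $N_2$ does not vanish at that root. Hence $|N_2|\asymp(1+|s|)^n$ on the axis, and the same holds for $N_1$ by duality.

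Fix one stabilizing pair, mark its data by $0$, and put $\Upsilon=(\varphi\psi^0-\psi\varphi^0)/\chi$. Then
$$\frac\varphi\chi-\frac{\varphi^0}{\chi^0}=\frac{p\Upsilon}{\chi^0},\qquad \frac\psi\chi-\frac{\psi^0}{\chi^0}=-\frac{b\Upsilon}{\chi^0},\qquad T-T^0=-\frac{N_2N_1\Upsilon}{\chi^0}.$$
Since $p$ and $b$ are coprime, $|(1+s)^np|+|(1+s)^{n-1}b|\asymp|\chi^0|$ on the axis. Both $1+h$ and $1+\Phi$ are therefore comparable to $1+\|\Upsilon\|_2^2$. ∎

### C. Coefficients of Hurwitz Polynomials

For a monic Hurwitz polynomial $\chi$, all coefficients are positive. Define
$$\pi_j=\chi_j\chi_{j+1},\qquad \tau_j=\frac{\chi_j}{\chi_{j+1}},\qquad \rho_j=\frac{\chi_j}{\chi_{j+2}}=\frac{\pi_j}{\pi_{j+1}}=\tau_j\tau_{j+1}.$$
All minors of the Hurwitz matrix of $\chi$ are nonnegative [13]. In particular $\chi_j\chi_{j+3}\le\chi_{j+1}\chi_{j+2}$, that is,
$$\tau_j\le\tau_{j+2},\qquad \rho_j\le\rho_{j+1}. \tag{6}$$
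So the sequence $(\pi_j)$ is log-concave, and so is the sequence of odd-indexed coefficients.

The next lemma uses the classical Hermite form of $\chi$.

**Lemma 4.** If $\deg\xi<\deg\chi$, then $\xi_k^2\le2\pi_k\|\xi/\chi\|_2^2$ for every $k<\deg\chi$.

*Proof.* Write $\chi=\prod_j(s+\sigma_j)$. The functions
$$\frac{\beta^{(j)}}\chi=\frac{\sqrt{2\operatorname{Re}\sigma_j}}{s+\sigma_j}\prod_{i<j}\frac{s-\bar\sigma_i}{s+\sigma_i}$$
form an orthonormal basis of $\{\xi/\chi:\deg\xi<\deg\chi\}$. A telescoping sum gives, for real $s$ and $t$,
$$\sum_j\beta^{(j)}(s)\overline{\beta^{(j)}(t)}=\frac{\chi(s)\chi(t)-\chi(-s)\chi(-t)}{s+t}.$$
Comparing coefficients of $s^kt^k$ yields
$$\sum_j|\beta^{(j)}_k|^2=2\sum_{l=0}^k(-1)^l\chi_{k-l}\chi_{k+1+l}.$$
By (6) the terms on the right do not increase in modulus, so the sum is at most $2\pi_k$. Now apply the Cauchy–Schwarz inequality. ∎

## III. Scalable $H_2$ Suboptimal State Containment Control

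### A. Problem Formulation

Each follower obeys (1) with its own disturbance $d_i$. Each leader obeys (1) with $u=0$ and $d=0$. The protocol of [1] is
$$\dot w_i=Aw_i+BF\sum_{j=1}^ML_{ij}w_j+G\Big(C_1w_i-\sum_jL_{ij}y_j\Big),\qquad u_i=Fw_i, \tag{7}$$
where the second sum runs over all agents.

Let $x_f$ and $x_l$ stack the follower and leader states, and put $\tilde x=x_f+(L_1^{-1}L_2\otimes I)x_l$. Containment means that $\tilde x\to0$ and $w\to0$ when $d=0$. The cost $J(F,G)$ is the squared $H_2$ norm from $d$ to the outputs $\epsilon_i=\sum_jL_{ij}z_j$, $i\le M$.

In the variables $\tilde x$ and $\hat x=(L_1^{-1}\otimes I)w$, the network consists of $M$ copies of (1) and (2), coupled through $u=(L_1\otimes F)\hat x$. The output is $L_1\otimes I$ times the stacked outputs of these copies. Diagonalize $L_1$ orthogonally, as in [2], [3]. Then containment holds if and only if $A+GC_1$ and all $A+\lambda_iBF$ are Hurwitz, and
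$$J(F,G)=\sum_{i=1}^M\lambda_i^2\,h(\lambda_iF,G). \tag{8}$$

**Definition 2.** Let $\gamma^*$ be the infimum of $J(F,G)$ over all gains that achieve containment on the given graph. The agent is *scalable* if $\gamma^*\lesssim M$ on all graphs satisfying Assumption 1.

The design problem of [1], namely containment with $J<\gamma$, is solvable exactly when $\gamma>\gamma^*$. If $A$ is not Hurwitz, then (8) gives $\gamma^*\gtrsim M$, so order $M$ is the best possible.

**Problem 1.** Decide which agents are scalable, and find the growth of $\gamma^*$ for the others.

### B. Protocol Design

**Theorem 1.** Under Assumptions 1 and 2, the agent is scalable in each of the following cases:

1. $m=1$ and the agent is not one-signed;
2. the agent is one-signed and $p\in\{s,s^2\}$;
3. $m$ is arbitrary, $r\ge2$, and every eigenvalue of $A$ with nonnegative real part has geometric multiplicity one.

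*Proof.* If $A$ is Hurwitz, take $F=0$ and $G=0$. Assume from now on that it is not.

*Case 1.* It suffices to find an admissible $f$ and a gain $G$ with
$$A+GC_1\ \text{Hurwitz},\qquad fG=0. \tag{9}$$
Indeed, for $F=-g_0f/\lambda_1$, (4) and (8) then give $J\lesssim\operatorname{tr}L_1^2\lesssim M$. There are three situations.

(a) *$r=1$ and the agent is minimal.* For each $k\le2n-1$, the Hurwitz polynomial $(s+\varepsilon)^k(1+\varepsilon s)^{2n-1-k}$ tends to $s^k$ as $\varepsilon\downarrow0$. Since the $\mu_k$ take both signs, so does $\ell$ on the monic Hurwitz polynomials of degree $2n-1$. This set is connected, so $\ell$ vanishes at one of them.

That polynomial is a product of one real linear factor and $n-1$ real quadratics. Write it as $qo$, with $q$ and $o$ real and monic of degrees $n-1$ and $n$. Choose $f$ with $q_f=q$, and choose $G$ with $\det(sI-A-GC_1)=o$. Applying (5) with $K=-f$ gives
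$$-fG=\ell((p+q)o)=\ell(qo)=0.$$

(b) *$r=1$ and the agent is not minimal.* Suppose that a row $v\ne0$ satisfies $vA^kB=0$ for all $k$. Choose a stabilizing $G$ with $vG\ne0$. Adding a multiple of $v$ to an admissible $f$ leaves $q_f$ unchanged, and a suitable multiple gives $fG=0$.

Otherwise, a column $v\ne0$ satisfies $C_1A^kv=0$ for all $k$. Choose an admissible $f$ with $fv\ne0$. Adding a multiple of $v$ to a stabilizing $G$ leaves the spectrum of $A+GC_1$ unchanged, and a suitable multiple gives $fG=0$.

(c) *$r\ge2$.* Here $n\ge2$. The matrix $A$ is not a multiple of $I$, since it is not Hurwitz and is stabilizable by one input. So some admissible $f$ is not a left eigenvector of $A$. If the columns of $V$ form a basis of $\ker f$, then $(A,V)$ is controllable.

Factor out the unobservable subspace of $(C_1,A)$, on which $A$ is Hurwitz. This leaves a minimal triple of some order $n'$, with input rank at least $n'-1$ and output rank at least $2$. Kimura's theorem [14] states that if the two ranks of a minimal triple sum to more than its order, static output feedback can place the poles arbitrarily close to any prescribed distinct real values. Hence $A+VHC_1$ is Hurwitz for some $H$, and $G=VH$ satisfies (9).

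*Case 2.* Fix a stabilizing $G$. Choose $F$ so that $A+\lambda BF$ has characteristic polynomial $s+\lambda$ or $s^2+\lambda s+\lambda$. We use the formula
$$\Big\|\frac{c_1s+c_0}{s^2+a_1s+a_0}\Big\|_2^2=\frac{c_1^2}{2a_1}+\frac{c_0^2}{2a_0a_1} \tag{10}$$
and its first-order analogue. By (3), $h(\lambda F,G)\lesssim\lambda^{-2}$ for $0<\lambda\le2\Delta$. The weights $\lambda_i^2$ in (8) cancel this growth.

*Case 3.* By the multiplicity condition, $(A,Bv)$ is stabilizable for all $v$ outside finitely many proper subspaces. Take such a unit vector $v$, restrict the input to its span, and apply Case 1(c). ∎

**Remark 1.** In Cases 1 and 3 the gain $F$ is large, but (9) keeps the measurement noise away from the fast loop. By (4), the cost of every mode stays bounded, control effort included. The price is precision: (4) tolerates an error in $fG=0$ only of order $\lambda_1^{1/2}$.

**Remark 2.** Every $\gamma$ certified by [1, Theorem 2] satisfies
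$$\gamma>M\lambda_1^{-2}\operatorname{tr}(E^\top P_0E),$$
where $P_0$ is the stabilizing solution of $A^\top P_0+P_0A-4P_0BB^\top P_0+C_2^\top C_2=0$.

To see this, note that $\lambda_M\ge1$ and that the coefficient of $-PBB^\top P$ in that theorem is at most $4$. Hence its matrix $P$ satisfies $P\ge P_0$. Its inequality for $Q$ then gives
$$\operatorname{tr}(C_1QPQC_1^\top)\ge\operatorname{tr}\big(P_0(AQ+QA^\top+\lambda_1^{-2}EE^\top)\big)\ge\lambda_1^{-2}\operatorname{tr}(E^\top P_0E)-\operatorname{tr}(C_2QC_2^\top).$$
Adding $\lambda_M^4\operatorname{tr}(C_2QC_2^\top)$ proves the claim. The trace $\operatorname{tr}(E^\top P_0E)$ is positive unless $C_2e^{At}E\equiv0$.

## IV. $H_2$ Suboptimal State Containment Control of One-Signed Agents

### A. Growth of the Optimal Cost

**Theorem 2.** Let Assumptions 1 and 2 hold, and let the agent be one-signed with $p\notin\{s,s^2\}$.

1. If $p=s^n$, then $\gamma^*\asymp M\lambda_1^{-(2n-1)/(4n)}$.
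2. If $p\ne s^n$, then $M\lambda_1^{-1/2}\lesssim\gamma^*\lesssim M\lambda_1^{-1}$.
3. If $\mu_n,\dots,\mu_{2n-1}$ are all nonzero, then $\gamma^*\asymp M\lambda_1^{-1}$.
4. If $b/p=1/(s^2-1)$, then $\gamma^*\asymp M\lambda_1^{-1/2}$.

The proof occupies the next two subsections. Since $\lambda_1\to0$ along paths, Theorems 1 and 2 combine as follows.

**Theorem 3.** Under Assumptions 1 and 2, a single-input agent is scalable if and only if it is not one-signed or $p\in\{s,s^2\}$. If it is not scalable, then $\gamma^*\gtrsim M\lambda_1^{-5/12}$ on every admissible graph. The triple integrator attains this rate.

### B. Lower Bounds

Fix gains that achieve containment, and fix an index $i$. Put $\kappa=\lambda_i/\lambda_1$, $K=\lambda_iF$ and $h=h(K,G)$, and use the notation of (5) and Section II-C.

We prove that $h\gtrsim\kappa^\alpha$, where $\alpha$ equals $(2n-1)/(4n)$, $1/2$ and $1$ in parts 1, 2 and 3, respectively. By (8), this gives
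$$J\gtrsim\sum_i\lambda_i^2(\lambda_i/\lambda_1)^\alpha\gtrsim M\lambda_1^{-\alpha}.$$
The lower bound in part 4 is a case of part 2.

The mode $\lambda_1$ enters only through its stability, which says that
$$a'=(1-\kappa^{-1})p+\kappa^{-1}a\quad\text{is Hurwitz.} \tag{11}$$
By Lemma 2(b), $A$ is not Hurwitz, so $h\gtrsim1$ and $\Phi\lesssim h$. Apply Lemma 4 to $s^j\varphi$ and $s^j\psi$ to obtain
$$\varphi_k^2\lesssim h\pi_{k+j}\quad(0\le k<n,\ 0\le j\le n),\qquad \psi_k^2\lesssim h\pi_{k+j}\quad(0\le k\le n,\ 0\le j<n). \tag{12}$$
Let $S=\{k\le2n-1:\mu_k>0\}$.

**Lemma 5.** For every $k\in S$,
$$\chi_k^2\lesssim h\chi_{2n-1}, \tag{13}$$
$$\chi_{k+j}^2\lesssim h\pi_l\qquad(1\le j\le l+1\le n). \tag{14}$$

*Proof.* Since $\ell(\chi)=\varphi_{n-1}$ and $\chi_{2n}=\psi_n=1$, we have
$$\sum_{k<2n}\mu_k\chi_k=\varphi_{n-1}-\mu_{2n}\psi_n.$$
The terms on the left are nonnegative. As $\pi_{2n-1}=\chi_{2n-1}$, (12) gives (13).

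For (14), write $\varphi=\varphi^-+s^j\varphi^+$ and $\psi=\psi^-+s^j\psi^+$, where $\varphi^-$ and $\psi^-$ have degree below $j$. With $\lfloor\cdot\rfloor$ denoting the polynomial part,
$$\lfloor\chi/s^j\rfloor=p\psi^++b\varphi^++\lfloor(p\psi^-+b\varphi^-)/s^j\rfloor.$$
The functional $\ell$ annihilates the first two terms, because $\deg\varphi^+\le n-2$. Hence $\sum_{k\le2n-j}\mu_k\chi_{k+j}$ is a fixed linear combination of the coefficients of $\varphi^-$ and $\psi^-$. By (12), the square of each such coefficient is $\lesssim h\pi_l$. ∎

*Proof of the lower bound in part 1.* Here $n\ge3$ and $\mu_{n-1}=1/b(0)\neq0$. Lemma 5 gives
$$\chi_{n-1}^2\lesssim h\pi_{2n-1},\qquad \chi_n^2\lesssim h\pi_0,\qquad \chi_{n+1}^2\lesssim h\pi_1.$$
Multiply the first two inequalities, and then the last two. By (6),
$$h^2\gtrsim\frac{\rho_{n-1}\cdots\rho_{2n-2}}{\rho_0\cdots\rho_{n-2}}\ge\rho_{n-1}\frac{\rho_{2n-2}}{\rho_0},\qquad h^{-2}\lesssim(\rho_0\cdots\rho_{n-1})(\rho_1\cdots\rho_{n-1})\le\rho_{n-1}^{2n-1}.$$
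Applying (6) to $a'$ gives $a_0/a_2\le a_{n-2}/\kappa$, which is a Routh–Hurwitz obstruction of the kind used in [8], [9]. From $\chi=ao$ we have $\rho_0\le a_0/a_2$ and $\rho_{2n-2}=\chi_{2n-2}\ge a_{n-2}$. Thus $\rho_{2n-2}/\rho_0\ge\kappa$. It follows that $h^2\gtrsim\kappa h^{-2/(2n-1)}$, which is the claim. ∎

Now let $p\ne s^n$. By Lemma 2(a), there is $k^*\in S$ with $k^*\ge n$. By (11),
$$\mu_{k^*}\le\ell(s^{k^*-n}a')=\kappa^{-1}\sum_{j=0}^n\mu_{k^*-n+j}\,a_j.$$
Since $a_j\le\chi_{n+j}$, we conclude that
$$\kappa\lesssim\chi_{j^*},\qquad j^*=2n-k^*+k',\quad\text{for some }k'\in S\text{ with }k^*-n\le k'\le k^*. \tag{15}$$

*Proof of the lower bound in part 3.* The hypothesis implies $p\ne s^n$. Taking $k=2n-1$ in (13) gives $\chi_{2n-1}\lesssim h$. Then (13) gives $\chi_k\lesssim h$ for all $k\ge n$, and (15) gives $\kappa\lesssim h$. ∎

*Proof of the lower bound in part 2.* Let $X=\max_j\chi_j$. By (15), it suffices to show that $X\lesssim h^2$ or that $\chi_{j^*}\lesssim h^2$.

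*Step 1: an interval of large products.* Let $s_0$ be a root of $p$ with $\operatorname{Re}s_0>0$, and write $\chi=\prod_j(s+\sigma_j)$. Then
$$|b(s_0)\varphi(s_0)|=|\chi(s_0)|\gtrsim\prod_j(1+|\sigma_j|)\ge X.$$
So $|\varphi_{i_0}|\gtrsim X$ for some $i_0\le n-1$. Define
$$\mathcal I=\Big\{l:\pi_l\ge\min_{i_0\le j\le i_0+n}\pi_j\Big\}.$$
By log-concavity, $\mathcal I$ is an interval. It contains $n-1$, and (12) gives
$$X^2\lesssim h\pi_l\qquad(l\in\mathcal I). \tag{16}$$
By Lemma 2(a), there is $k\in S$ with $i_0<k\le i_0+n$. We fix this $k$ and note that $k-1,k\in\mathcal I$.

For any odd $k''\in S$, (13) and (6) give
$$\pi_{k''-1}=\chi_{k''}^2\tau_{k''-1}\lesssim h\chi_{2n-1}\tau_{k''-1}\le h\chi_{2n-2}. \tag{17}$$
If $k''-1\in\mathcal I$, then (16) and (17) give $X\lesssim h^2$, and we are done. We may therefore assume that this never happens. In particular, $k$ is even.

*Step 2: the even coefficients.* Let $j$ be even. By (6),
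$$\chi_j\le\tau_kX=\frac{X\chi_k^2}{\pi_k}\quad(j\le k),\qquad \chi_j\le\frac X{\tau_{k-1}}=\frac{X\chi_k^2}{\pi_{k-1}}\quad(j\ge k).$$
With (13) and (16), this yields
$$\chi_j\lesssim h^2\qquad(j\text{ even}). \tag{18}$$

*Step 3: a sufficient condition.* We have $X^2\lesssim h\pi_k=h\chi_k^2/\tau_k\lesssim h^2\chi_{2n-1}/\tau_k$. So we are done if
$$\chi_{2n-1}\lesssim h^2\tau_k. \tag{19}$$
Note also that $\tau_k=\pi_k/\chi_{k+1}^2\gtrsim1/h$, by (16).

Suppose that $k''\in S$ is odd and $k''-1$ lies to the right of $\mathcal I$. Then $\rho_j>1$ for $j\ge k''-2$, so $\chi_{2n-1}\le\chi_{k''}$. By (13), $\chi_{2n-1}\lesssim h$, and (19) holds.

We may thus assume that $k''-1$ lies to the left of $\mathcal I$ for every odd $k''\in S$. Such $k''$ satisfy $k''\le n-1$ and $k''-1<k$. In particular, $k^*$ is even.

*Step 4: the coefficient in (15).* If $k'$ is even, then so is $j^*$, and (18) finishes the proof. Let $k'$ be odd, and put $Y=\max_{1\le j\le k'}\chi_{k^*+j}$. By (14) with $l=k'-1$, and by (17) and (18),
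$$Y^2\lesssim h\pi_{k'-1}\lesssim h^2\chi_{2n-1}\tau_{k'-1}\le h^2\chi_{2n-2}\lesssim h^4. \tag{20}$$
If $\chi_{j^*}\le Y$, we are done.

Otherwise, since $j^*\le k^*+k'$, we have $j^*<k^*+1$ and $\chi_{j^*}>\chi_{k^*+1}$. Both indices are odd, so log-concavity gives $\chi_{2n-1}\le\chi_{k^*+1}\le Y$. Then (20) gives $\chi_{2n-1}\lesssim h^2\tau_{k'-1}\le h^2\tau_k$, which is (19). ∎

### C. Protocol Design

*Upper bounds in parts 2 and 3.* Fix an admissible $f$ and a stabilizing $G$, and take $F=-g_0f/\lambda_1$. By (4) and (8), $J\lesssim M\lambda_1^{-1}$. ∎

*Upper bound in part 1.* Use coordinates in which $A$ is the upper shift matrix, $B$ is the last unit vector and $C_1=(b_0,\dots,b_{n-1})$. Minimality gives $b_0\ne0$. Fix an admissible $f$, and fix $G_0$ such that $A+G_0(b_0,0,\dots,0)$ is Hurwitz. For small $\omega>0$, put
$$W=\operatorname{diag}(1,\omega,\dots,\omega^{n-1}),\qquad G=\omega WG_0,\qquad F=-\frac{g_0\omega^n}{\lambda_1}fW^{-1}.$$
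With $g=g_0\lambda_i/\lambda_1$, we have
$$W^{-1}(A+GC_1)W=\omega(A+G_0C_1W),\qquad W^{-1}(A+\lambda_iBF)W=\omega(A-gBf).$$
Since $C_1W\to(b_0,0,\dots,0)$ as $\omega\to0$, both matrices are Hurwitz for small $\omega$.

By (3), the map from $d$ to $W^{-1}e$ has squared $H_2$ norm $\lesssim\omega^{1-2n}$. Moreover,
$$W^{-1}\hat x=-R_g(s/\omega)G_0\nu,\qquad u=\omega^ngfR_g(s/\omega)G_0\nu,\qquad \nu=C_1e+D_1d.$$
By Lemma 1, $R_g(s/\omega)G_0$ and $gfR_g(s/\omega)G_0$ have bounded $H_\infty$ norms. Their squared $H_2$ norms are $\lesssim\omega$ and $\lesssim g\omega$, respectively. Therefore
$$h(\lambda_iF,G)\lesssim\omega^{1-2n}+\lambda_1^{-1}\omega^{2n+1}.$$
Taking $\omega$ to be a small constant times $\lambda_1^{1/(4n)}$ proves the bound. ∎

*Upper bound in part 4.* Put $\zeta=(\lambda_1/(2\Delta))^{1/2}\le1$ and $\eta=\zeta s+2$. Choose the gains so that
$$o=p+\eta=s^2+\zeta s+1,\qquad a=p+g\eta=s^2+g\zeta s+2g-1,$$
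where $g=8\lambda_i/\lambda_1\in[8,8\zeta^{-2}]$. Solving (5) gives
$$\varphi=g(4\zeta s+4+\zeta^2),\qquad \psi=a+\eta+g\zeta^2.$$
For $s=\mathrm i\theta$ with $|\theta|\le2$, we have $|a|\ge g$ and $|\varphi|+|\psi|\lesssim g$. So the integrand of $\Phi$ is $\lesssim|o|^{-2}$ there. For $|\theta|\ge2$, we have $|o|\gtrsim1+\theta^2$, and the integrand is $\lesssim|\varphi/a|^2+(1+\theta^2)^{-1}$.

By (10), $\Phi\lesssim\zeta^{-1}+g\zeta\lesssim\zeta^{-1}$. Lemma 3 and (8) give $J\lesssim M\lambda_1^{-1/2}$. ∎

**Remark 3.** These lower bounds are due to the structure of (7). A centralized controller can invert $L_1$ and apply the single-agent optimal controller to every follower, at a cost of order $M$.

## V. Examples

### A. Agents Without Exponential Instability

By Lemma 2(b) and Theorem 1, a single-input agent satisfying Assumption 2 is scalable if $A$ is not nilpotent and has no eigenvalue with positive real part. The homogeneous example of [1] is of this kind, since its eigenvalues are $0$ and the roots of $s^2+1.5s+1$. On a path it has $\gamma^*\asymp M$, whereas the bound certified in [1] is at least of order $M^5$.

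For $b/p=1/s^n$, the only nonzero moment is $\mu_{n-1}=1$. Single and double integrators are therefore scalable. On a path, triple integrators have $\gamma^*\asymp M^{11/6}$.

### B. The Inverted Pendulum

Let $b/p=1/(s^2+\beta s-1)$, with a disturbance at the input, independent measurement noise, and $z$ consisting of the angle and the input. The agent is exponentially unstable for every $\beta$, and
$$(\mu_0,\mu_1,\mu_2,\mu_3)=(0,\,1,\,-\beta,\,1+\beta^2).$$
Theorems 1 and 2 give three regimes.

| Damping | Order of $\gamma^*/M$ | Order of $\gamma^*/M$ on a path |
|---|---|---|
| $\beta>0$ | $1$ | $1$ |
| $\beta=0$ | $\lambda_1^{-1/2}$ | $M$ |
| $\beta<0$ | $\lambda_1^{-1}$ | $M^2$ |

For $\beta=1$, take
$$A=\begin{bmatrix}0&1\\1&-1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C_1=\begin{bmatrix}1&0\end{bmatrix},\quad F=-\frac1{\lambda_1}\begin{bmatrix}2&4\end{bmatrix},\quad G=\begin{bmatrix}-3\\3/2\end{bmatrix}.$$
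Then $FG=0$, $o=s^2+4s+\frac12$, and $a=s^2+(1+4\kappa)s+2\kappa-1$ with $\kappa=\lambda_i/\lambda_1$. The map from $\nu$ to $u$ is $-15\kappa/a$. By (10), its $H_2$ norm is bounded over all $\kappa\ge1$, as Theorem 1 predicts.

## VI. Conclusion

For regular single-input agents on undirected graphs of bounded degree, we have determined exactly when the observer-based containment protocol of [1] can keep its $H_2$ cost per follower bounded. Otherwise the cost per follower grows at least like $\lambda_1^{-5/12}$, however the two gains are chosen.

The rate is exact for all nilpotent agents and for generic unstable agents in the non-scalable class. For unstable one-signed agents with some $\mu_k=0$, $n\le k<2n$, we have in general only the two bounds $\lambda_1^{-1/2}$ and $\lambda_1^{-1}$. For multi-input agents we have given a sufficient condition for scalability but no converse.
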